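# On the Rate-Distortion-Perception Region for Sequential Compression of Gaussian Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal sequential compression with a separate rate, mean squared-error and Wasserstein-2 perception constraint on every frame. We determine the information rate-distortion-perception (RDP) region of every jointly Gaussian source, for any frame dimension and horizon and without a Markov assumption. The result covers the self-adaptive perception loss function (PLF-SA) and three other losses. Earlier Gaussian results concern scalar Markov sources or the sum of the rates. We show that Gaussian representations with linear decoders attain the entire region. Contrary to an earlier claim, the representation cannot always be the reconstruction itself: a decoder can gain by withholding information it has received. For scalar Gauss-Markov sources and zero perception loss, we give the region in closed form. We also reduce the one-shot overhead for Gauss-Markov frames in $\mathbb R^d$ from $\log(R+1)+5$ bits to $\frac12\log(1+\min\{d,R\})+4.5$ bits per frame.

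## 1. Introduction

A low-latency video codec has to describe each frame within that frame's bit budget, and its output should look realistic. Blau & Michaeli (2019) formalized realism as a constraint on the distribution of the reconstruction, and Zhang et al. (2021) solved the resulting problem for a single Gaussian variable.

For a sequence of frames, several perception loss functions (PLFs) are in use. Salehkalaibar et al. (2023) compared a loss on framewise marginals (PLF-FMD) with a loss on the joint distribution (PLF-JD). Salehkalaibar et al. (2025) introduced PLF-SA, which judges the current frame together with the earlier reconstructions. Their Theorem 3.2 places the operational region of a Markov source within $\log(R+1)+5$ bits per frame of an information region. Their Theorem 3.3 states that, for a scalar Gauss-Markov source, this region is attained by Gaussian representations equal to the reconstructions. Stavrou & He (2026) introduced a conditional version of the loss (PLF-CSA) and found its minimum *sum* rate for scalar Gauss-Markov sources. They leave vector sources open.

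Individual rates are the difficulty even without a perception constraint. Replacing the reconstructions by Gaussian ones with the same second moments does not increase any partial sum $R_1+\dots+R_j$. This settles the sum rate (Ma & Ishwar, 2011; Tanaka et al., 2017), but it does not control a single $R_j$. For scalar Markov sources, the entropy power inequality supplies that control (Khina et al., 2017). For vectors, that inequality is tight only when the covariances involved are proportional.

In this work, we remove these restrictions. Our results are as follows.

- *Exact Region for All Gaussian Sources:* Theorem 1 describes the information RDP region by linear matrix inequalities and one log-determinant constraint per frame. It holds for all four PLFs. To our knowledge, the region was not known in this generality even without a perception constraint.

- *Smaller One-Shot Overhead:* Theorem 3 halves the coefficient of the logarithm and bounds the overhead uniformly in the rate. For scalar Gauss-Markov sources, the overhead is at most 5 bits per frame.

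- *Benefit of Withholding Information:* Theorem 5 gives the scalar zero-perception region in closed form. It shows that the identity-map assertion in Theorem 3.3 of Salehkalaibar et al. (2025) fails whenever the frames are correlated and $R_1>0$. Theorem 1 therefore corrects that theorem as well as extending it.

The converse uses the rotation of two independent copies (Geng & Nair, 2014), iterated as in polarization (Arıkan, 2009). Ma et al. (2024) showed that iterated Hadamard transforms make conditional laws nearly Gaussian. We prove a small-angle version for vectors that preserves causality, and we merge the resulting covariance matrices by geometric means. Aras & Courtade (2022) used such means for other Gaussian comparisons.

## 2. System Model

The frames $X_1,\dots,X_T\in\mathbb R^d$ are jointly Gaussian with mean zero. We write $X^j=(X_1,\dots,X_j)$, use $\oplus$ for block-diagonal sums, and take $\log$ to base 2. All rates are finite and all alphabets are Polish.

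The terminals share randomness $K$ that is independent of the source. At step $j$, the encoder maps $(X^j,K)$, possibly at random, to a binary string $M_j$. The code is prefix-free given $(M^{j-1},K)$. The decoder computes $\hat X_j\in\mathbb R^d$ from $(M^j,K)$. The perception loss $\phi_j$ is any one of

$$
\begin{aligned}
\text{PLF-SA:}&\quad W_2^2(P_{\hat X^{j-1}X_j},P_{\hat X^{j}}), &
\text{PLF-JD:}&\quad W_2^2(P_{X^j},P_{\hat X^j}),\\
\text{PLF-CSA:}&\quad \mathbb E\,W_2^2(P_{X_j|\hat X^{j-1}},P_{\hat X_j|\hat X^{j-1}}), &
\text{PLF-FMD:}&\quad W_2^2(P_{X_j},P_{\hat X_j}).
\end{aligned}
$$

**Definition 1 (Operational RDP Region).** The region $\mathcal{RDP}^o$ consists of the tuples $(\mathsf R,\mathsf D,\mathsf P)$ for which some code has expected lengths $\mathbb E[\ell(M_j)]\le R_j$ and

$$
\mathbb E\|X_j-\hat X_j\|^2\le D_j,\qquad \phi_j\le P_j,\qquad j=1,\dots,T. \tag{1}
$$

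We describe the source by a *state* $S_j\in\mathbb R^{n_j}$. This is a linear function of $X^j$ with nonsingular covariance such that

$$
X_j=C_jS_j,\qquad S_j=A_jS_{j-1}+N_j, \tag{2}
$$

where $N_j\sim\mathcal N(0,\Lambda_j)$ is independent of $X^{j-1}$. The matrix $\Lambda_j$ may be singular. Terms with index 0 are omitted from (2) and from the recursions below, so $S_1=N_1$.

For a Gauss-Markov source with nonsingular frame covariances, we take $S_j=X_j$ and $n_j=d$. Every other Gaussian source also has a state: take a maximal linearly independent set of coordinates of $X^j$.

## 3. RDP Regions

In this section, we evaluate the information region and then compare it with the operational region.

**Definition 2 (Information RDP Region).** The region $\mathcal{RDP}$ consists of the tuples $(\mathsf R,\mathsf D,\mathsf P)$ for which there are representations $U_1,\dots,U_T$ and reconstructions $\hat X_j=\eta_j(U^j)$ satisfying (1) and, for all $j$,

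$$
R_j\ge I(X^j;U_j|U^{j-1}),\qquad U_j\to (X^j,U^{j-1})\to X^T. \tag{3}
$$

Our description of $\mathcal{RDP}$ uses matrices $\Sigma_j$ of size $n_j+jd$, which stand for the second moments of $(S_j,\hat X^j)$. We call $\Sigma_1,\dots,\Sigma_T\succeq0$ *consistent* if deleting the last $d$ rows and columns of $\Sigma_j$ leaves

$$
\bar\Sigma_j:=(A_j\oplus I)\Sigma_{j-1}(A_j\oplus I)^\top+(\Lambda_j\oplus0).
$$

The distortion is a linear function $\delta_j(\Sigma_j)$. For PLF-SA, let $\Sigma'$ and $\Sigma''$ be the second-moment matrices of $(\hat X^{j-1},X_j)$ and $\hat X^j$. Both are linear in $\Sigma_j$. Put

$$
\Phi_j(\Sigma_j):=\min_B\left\{\operatorname{tr}(\Sigma'+\Sigma''-2B):\begin{pmatrix}\Sigma'&B\\B^\top&\Sigma''\end{pmatrix}\succeq0\right\}.
$$

The other three losses also minimize a quadratic cost over couplings; for PLF-CSA the two coupled vectors share the component $\hat X^{j-1}$. In each case, $\Phi_j$ denotes the minimum of that cost over positive semidefinite second-moment matrices with the prescribed marginal blocks. It is a convex function of $\Sigma_j$.

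Every coupling supplies a feasible matrix, and every feasible matrix is the covariance of a Gaussian vector. As in Gelbrich (1990), it follows that

$$
\phi_j\ge\Phi_j(\Sigma_j),\quad\text{with equality if }(S_j,\hat X^j)\sim\mathcal N(0,\Sigma_j). \tag{4}
$$

The following is our main result.

**Theorem 1.** *Consider any jointly Gaussian source and any of the four PLFs. Then $(\mathsf R,\mathsf D,\mathsf P)\in\mathcal{RDP}$ if and only if there are consistent $\Sigma_1,\dots,\Sigma_T$ and $n_j\times n_j$ matrices $Q_j\succ0$ such that, with $\bar Q_j:=A_jQ_{j-1}A_j^\top+\Lambda_j$ and for all $j$,*

$$
Q_j\preceq\bar Q_j,\qquad R_j\ge\frac12\log\frac{\det\bar Q_j}{\det Q_j}, \tag{5a}
$$

$$
\Sigma_j\succeq Q_j\oplus0, \tag{5b}
$$

$$
D_j\ge\delta_j(\Sigma_j),\qquad P_j\ge\Phi_j(\Sigma_j). \tag{5c}
$$

*Every such tuple is attained with $(X^T,U^T)$ jointly Gaussian, linear maps $\eta_j$, and $U_j\to(S_j,U^{j-1})\to X^T$.*

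*Proof.* See Appendix B, which uses the comparison proved in Appendix A. ∎

The matrix $Q_j$ is the decoder's error covariance for the state. Condition (5b) says that the displayed frames reveal no more about the state than the decoder knows. They may reveal less.

For $S_j=X_j$, Definition 3.1 of Salehkalaibar et al. (2025) imposes the stronger chain in the last sentence of Theorem 1, and also $U_T=\hat X_T$. Under that chain, their rate $I(X_j;U_j|U^{j-1})$ equals the rate in (3). Replacing $U_T$ by $\hat X_T$ preserves the chain and does not increase the rate. Theorem 1 thus shows that their region coincides with ours.

The rate constraint in (5a) is not convex as written. The next statement gives a form in which local optimization suffices.

**Proposition 2.** *Theorem 1 remains true if (5a) is replaced by the existence of matrices $\Theta_j$ with*

$$
\Theta_j\succeq\bar Q_j,\qquad \Theta_j\succeq Q_j,\qquad R_j\ge\tfrac12\log(\det\Theta_j/\det Q_j). \tag{6}
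$$

*The region $\mathcal{RDP}$ is convex. For fixed $(\mathsf D,\mathsf P)$ and weights $\mu_j\ge0$, every local minimum of $\sum_j\mu_j\log(\det\Theta_j/\det Q_j)$, subject to consistency, (5b), (5c) and the matrix inequalities in (6), is global.*

*Proof.* See Appendix B.3. ∎

Since only Gaussian channels have to be simulated, we also obtain a tighter operational bound.

**Theorem 3.** *We have $\mathcal{RDP}^o\subseteq\mathcal{RDP}$. If $(\mathsf R,\mathsf D,\mathsf P)\in\mathcal{RDP}$, then $(\mathsf R',\mathsf D,\mathsf P)\in\mathcal{RDP}^o$, where*

$$
R_j'=R_j+\tfrac12\log\big(1+\min\{n_j,R_j\}\big)+4.5. \tag{7}
$$

*The coefficient $\frac12$ cannot be lowered. For $T=1$, $X_1\sim\mathcal N(0,I_d)$, $d\ge3$ and any $R\ge d/2$, there is a tuple $(R,D,P)\in\mathcal{RDP}$ such that every code meeting $(D,P)$ has expected length at least $R+\frac12\log(d-2)-2$.*

*Proof.* See Appendix C. ∎

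For comparison, Stavrou & He (2026) obtain an overhead of $\log(R+3.4)+2$ for the average rate of a general Markov source. This is smaller than (7) at low rates but grows without bound. For general channels, the term $\log R$ is unavoidable (Li, 2026). A redundancy of half a logarithm is familiar from single-stage coding (Zhang et al., 1997; Li, 2026). Theorem 1 makes it available at every point of the sequential region.

## 4. Distortion Analysis for Scalar Gauss-Markov Sources

In this section, $X_j=a_jX_{j-1}+N_j$ is scalar with positive variance, and $\operatorname{var}(N_j)=\lambda_j$. Define

$$
q_j:=2^{-2R_j}(a_j^2q_{j-1}+\lambda_j).
$$

### 4.1. The Region at Arbitrary Rates

Condition (5a) forces $Q_j\ge q_j$, and the choice $Q_j=q_j$ satisfies it. Decreasing $Q_j$ only relaxes (5b). We obtain the following.

**Corollary 4.** *A tuple lies in $\mathcal{RDP}$ if and only if there are consistent $\Sigma_j\succeq q_j\oplus0$ satisfying (5c). This is a semidefinite feasibility problem.*

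The encoder then depends only on $\mathsf R$. Salehkalaibar et al. (2023) stated such a universality property for PLF-JD and PLF-FMD.

For zero perception loss under PLF-SA (0-PLF-SA), the problem has an explicit solution. Given $D_1,\dots,D_T>0$, put

$$
v_j^*:=a_j^2p_{j-1}^*+\lambda_j,\qquad p_j^*:=F(v_j^*,D_j),\qquad
F(v,D):=\begin{cases}D-\dfrac{D^2}{4v},&D<2v,\\ v,&D\ge2v.\end{cases}
$$

**Theorem 5.** *Under PLF-SA, $(\mathsf R,\mathsf D,\mathsf 0)\in\mathcal{RDP}$ if and only if $q_j\le p_j^*$ for all $j$.*

*Proof.* See Appendix D. ∎

The recursion for $p_j^*$ appears in Corollary 1 of Stavrou & He (2026). Their minimum sum rate corresponds to the single rate vector at which $q_j=p_j^*$ for all $j$.

### 4.2. Benefit of Withholding Information

Consider the model of Salehkalaibar et al. (2025), with unit variances and correlation coefficient $0<\rho\le1$. Write $\nu_j=\sqrt{1-2^{-2R_j}}$, so that $q_2=(1-\rho^2\nu_1^2)(1-\nu_2^2)$.

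**Corollary 6.** *Let $T\ge2$ and $R_1>0$. Under 0-PLF-SA, jointly Gaussian representations with $U_j=\hat X_j$ require*

$$
D_1\ge2(1-\nu_1),\qquad D_2\ge2(1-\rho^2\nu_1^2)(1-\nu_2). \tag{8}
$$

*However, for every $0\le r<\nu_1$, the region $\mathcal{RDP}$ contains the zero-perception tuple with*

$$
D_1=2(1-r),\qquad D_2=\frac{2q_2}{1+\sqrt{1-q_2/(1-\rho^2r^2)}},\qquad D_j=2\ \ (j\ge3), \tag{9}
$$

*and this tuple violates the second inequality in (8).*

*Proof.* See Appendix D. ∎

Under 0-PLF-SA, the decoder must reproduce the conditional variance of $X_2$ given $\hat X_1$. If it holds back part of the first message, it can supply some of that variance with a signal correlated with $X_2$ in place of noise.

The total distortion can improve as well. Take $\rho=0.9$, $R_1=1$, $R_2=0$ and $(D_1,D_2)=(0.4,0.55)$. Then

$$
q_1=0.25\le p_1^*=0.36,\qquad q_2=0.3925\le p_2^*=0.3929\ldots,
$$

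so this point is in the region, with $D_1+D_2=0.95$.

Now suppose that $U_j=\hat X_j$, Gaussian or not. Since $R_2=0$, the variables $X_2$ and $\hat X_2$ are conditionally independent and identically distributed given $\hat X_1$. The Gaussian rate-distortion bound for $X_1$ then gives

$$
D_2\ge2\,\mathbb E\operatorname{var}(X_2|\hat X_1)\ge 2(\rho^2/4+1-\rho^2)=0.785,
$$

and also $D_1\ge2-\sqrt3$. Hence $D_1+D_2>1.05$.

The step that fails in Appendix B of Salehkalaibar et al. (2025) is achievability. Their lower bound on $I(X_2;\hat X_2|\hat X_1)$ is an equality only if $I(X_1;\hat X_1)=R_1$. Their frame-by-frame optimization gives the endpoint $r=\nu_1$ of (9), which remains achievable.

## 5. Conclusions

We have determined the information RDP region of every jointly Gaussian source under per-frame constraints, for four perception losses. Gaussian representations suffice, provided that the decoder may remember more than it displays. For Gauss-Markov frames of a fixed dimension, one-shot codes come within a constant number of bits per frame of this region. We have not optimized that constant, and we do not have a closed form for PLF-SA at general positive perception levels.

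## Appendix A. Gaussian Comparison for Causal Representations

Information is measured in nats in this appendix. Let $G=(G_1,\dots,G_T)\sim\mathcal N(0,I_n)$ be divided into blocks, some of which may be empty. We call $(G,V_1,\dots,V_T)$ a *system* if, for every $j$:

- $V_{j-1}$ is a function of $V_j$;
- $G_{>j}:=(G_{j+1},\dots,G_T)$ is independent of $(G^j,V_j)$.

Put

$$
\mathcal I_j:=I(G;V_j),\qquad \Pi_j:=\mathbb E\operatorname{cov}(G|V_j).
$$

A matrix has *form $j$* if it is the direct sum of a matrix on the coordinates of $G^j$ and the identity on those of $G_{>j}$. In every system, $\Pi_j$ has form $j$ and $I\succeq\Pi_1\succeq\dots\succeq\Pi_T$.

**Proposition A.1.** *For every system with $\mathcal I_T<\infty$, there are matrices $I=\Gamma_0\succeq\Gamma_1\succeq\dots\succeq\Gamma_T\succ0$ such that, for $j=1,\dots,T$,*

$$
\Gamma_j\text{ has form }j,\qquad \Gamma_j\preceq\Pi_j,\qquad -\tfrac12\ln\det\Gamma_j=\mathcal I_j. \tag{10}
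$$

The choice $\Gamma_j=\Pi_j$ would give only an inequality in the last condition. We need equality because the rates are differences of the $\mathcal I_j$.

### A.1. Splitting a System

For $0<\epsilon<1$, call a system *$\epsilon$-smooth* if $G=\sqrt{1-\epsilon}\,G^\circ+\sqrt\epsilon\,Z$, where $Z\sim\mathcal N(0,I_n)$ is independent of $(G^\circ,V_T)$. In that case $\epsilon I\preceq\Pi_j\preceq I$ and $\mathcal I_j\le\frac n2\ln\frac1\epsilon$. By the maximum-entropy property of the Gaussian law, the deficit

$$
\Delta_j:=\mathcal I_j+\tfrac12\ln\det\Pi_j
\qquad\text{satisfies}\qquad 0\le\Delta_j\le\tfrac n2\ln\tfrac1\epsilon. \tag{11}
$$

Fix $s\in(0,\frac12]$ and $c=\sqrt{1-s^2}$. Take an independent copy $(G',V_1',\dots,V_T')$ of the system, and define two children by

$$
\begin{aligned}
G^+&=cG+sG', & V_j^+&=(V_j,V_j'),\\
G^-&=-sG+cG', & V_j^-&=(V_j,V_j',G^+).
\end{aligned}
$$

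**Lemma A.2.** *Both children of an $\epsilon$-smooth system are $\epsilon$-smooth systems, and*

$$
\mathcal I_j^++\mathcal I_j^-=2\mathcal I_j,\qquad \Pi_j^+=\Pi_j,\qquad \Pi_j^-\preceq\Pi_j.
$$

*Proof.* The vectors $G^+$ and $G^-$ are independent and standard Gaussian. The rotation acts on each block separately. Hence the three objects

$$
G^+_{>j},\qquad G^-_{>j},\qquad \big((G^+)^j,(G^-)^j,V_j,V_j'\big)
$$

are mutually independent, and both children are systems.

Rotate $(Z,Z')$ in the same way. Then $Z^+$, $Z^-$ and $(G^\circ,G^{\circ\prime},V_T,V_T')$ are mutually independent, which gives smoothness.

Since $G^+$ and $G^-$ are independent, the chain rule gives

$$
2\mathcal I_j=I(G^+,G^-;V_j,V_j')=\mathcal I_j^++I(G^-;V_j,V_j'|G^+)=\mathcal I_j^++\mathcal I_j^-.
$$

Given $(V_j,V_j')$, each of $G^\pm$ has mean conditional covariance $(c^2+s^2)\Pi_j=\Pi_j$. Conditioning also on $G^+$ can only reduce that of $G^-$. ∎

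### A.2. Small Change in Covariance Implies Small Deficit

**Lemma A.3.** *Given $n$, $\epsilon$ and $\kappa>0$, there is $s\in(0,\frac12]$ such that, for every $\epsilon$-smooth system and every $j$,*

$$
\operatorname{tr}(\Pi_j-\Pi_j^-)\le s^4\quad\Longrightarrow\quad\Delta_j\le\kappa.
$$

*Proof.* We drop the index $j$. The letter $C$ denotes constants that depend only on $n$ and $\epsilon$.

Let $\xi=G-\mathbb E[G|V]$ and let $\xi'$ be its copy. Jensen's inequality gives $\mathbb E\|\xi\|^3\le8\,\mathbb E\|G\|^3\le C$. Let $p_V$ and $\varphi_V$ be the conditional density and characteristic function of $\xi$ given $V$. Smoothness gives

$$
p_V\le(2\pi\epsilon)^{-n/2},\qquad |\varphi_V(t)|\le e^{-\epsilon\|t\|^2/2}. \tag{12}
$$

*Step 1: An approximate differential equation.* Put $\tau=s/c\le2s$, and

$$
\xi^+=c(\xi+\tau\xi'),\qquad \xi^-=c(\xi'-\tau\xi),\qquad w=\mathbb E[\xi^-|V,V',\xi^+].
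$$

The triple $(V,V',\xi^+)$ generates the same $\sigma$-field as $V^-$. Therefore $\mathbb E\|w\|^2=\operatorname{tr}(\Pi-\Pi^-)\le s^4$.

For $t\in\mathbb R^n$, define

$$
\Psi(t):=\mathbb E\big[(\xi'-\tau\xi)e^{it\cdot(\xi+\tau\xi')}\,\big|\,V\big]
=c^{-1}\,\mathbb E\big[w\,e^{it\cdot\xi^+/c}\,\big|\,V\big].
$$

The second expression shows that $\mathbb E\|\Psi(t)\|\le s^2/c=\tau s$. Since $\xi'$ is independent of $(\xi,V)$, the first expression equals

$$
\Psi(t)=\varphi_V(t)\,\mathbb E[\xi'e^{i\tau t\cdot\xi'}]+i\tau\nabla\varphi_V(t)\,\mathbb E[e^{i\tau t\cdot\xi'}].
$$

From $|e^{ix}-1-ix|\le x^2/2$ and $\mathbb E\xi'=0$, we get

$$
\big\|\mathbb E[\xi'e^{i\tau t\cdot\xi'}]-i\tau\Pi t\big\|\le C\tau^2\|t\|^2,\qquad
\big|\mathbb E[e^{i\tau t\cdot\xi'}]-1\big|\le\tau^2\|t\|^2/2.
$$

Also, $\mathbb E\|\nabla\varphi_V(t)\|\le\mathbb E\|\xi\|\le\sqrt n$. Substituting these bounds and dividing by $\tau$ yields

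$$
\mathbb E\big\|\nabla\varphi_V(t)+\varphi_V(t)\Pi t\big\|\le Cs(1+\|t\|^2). \tag{13}
$$

*Step 2: Closeness of densities.* Differentiating $u\mapsto\varphi_V(ut)e^{-(1-u^2)t^\top\Pi t/2}$ gives

$$
\varphi_V(t)-e^{-t^\top\Pi t/2}=\int_0^1e^{-(1-u^2)t^\top\Pi t/2}\;t\cdot\big(\nabla\varphi_V(ut)+\varphi_V(ut)\,\Pi\,ut\big)\,du.
$$

By (13), the expected modulus of the left side is at most $Cs(\|t\|+\|t\|^3)$. By (12) and $\Pi\succeq\epsilon I$, it is also at most $2e^{-\epsilon\|t\|^2/2}$. Let $\gamma$ be the density of $\mathcal N(0,\Pi)$. Fourier inversion gives

$$
\mathbb E\|p_V-\gamma\|_\infty\le\omega(s):=\frac1{(2\pi)^n}\int\min\big\{Cs(\|t\|+\|t\|^3),\,2e^{-\epsilon\|t\|^2/2}\big\}\,dt.
$$

The function $\omega$ depends only on $n$ and $\epsilon$. It tends to zero as $s\to0$, by dominated convergence.

*Step 3: Closeness of entropies.* Since $\mathbb E[\xi^\top\Pi^{-1}\xi]=n$, we have

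$$
\Delta=\tfrac12\ln\det(2\pi e\Pi)-h(G|V)=\mathbb E\ln\frac{p_V(\xi)}{\gamma(\xi)}.
$$

Moreover, $\gamma(x)\ge(2\pi)^{-n/2}e^{-\|x\|^2/(2\epsilon)}$. Fix $r\ge1$. On $\{\|\xi\|\le r\}$, use $\ln y\le y-1$. On the complement, (12) bounds the logarithm by

$$
\frac n2\ln\frac1\epsilon+\frac{\|\xi\|^2}{2\epsilon}\le \frac{C\|\xi\|^3}{r}.
$$

Thus

$$
\Delta\le(2\pi)^{n/2}e^{r^2/(2\epsilon)}\omega(s)+C/r.
$$

Choose $r$ so that the second term is at most $\kappa/2$. Then choose $s$ so that the first term is at most $\kappa/2$. ∎

### A.3. Proof of Proposition A.1

For $A,B\succ0$ and $t\in[0,1]$, the weighted geometric mean is

$$
A\#_tB=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2}.
$$

It is monotone in each argument (Kubo & Ando, 1980). The formula shows that it acts blockwise on direct sums, that $A\#_tA=A$, and that

$$
\ln\det(A\#_tB)=(1-t)\ln\det A+t\ln\det B. \tag{14}
$$

*Smooth systems.* Suppose that the system is $\epsilon$-smooth. Fix $\kappa>0$ and take $s$ from Lemma A.3. Repeated splitting produces a binary tree of $\epsilon$-smooth systems. Write $\langle\cdot\rangle_m$ for the average over the $2^m$ nodes at depth $m$. By Lemma A.2, $\langle\mathcal I_j\rangle_m$ equals the root value $\mathcal I_j$, and

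$$
\langle\operatorname{tr}\Pi_j\rangle_m-\langle\operatorname{tr}\Pi_j\rangle_{m+1}=\tfrac12\langle\operatorname{tr}(\Pi_j-\Pi_j^-)\rangle_m.
$$

These differences are nonnegative and sum to at most $n$, so they tend to zero. By Markov's inequality, the fraction of nodes with $\operatorname{tr}(\Pi_j-\Pi_j^-)>s^4$ tends to zero as well. Lemma A.3 and (11) now give a depth $m$ at which $\langle\Delta_j\rangle_m\le2\kappa$ for every $j$.

For each $j$, label every node at depth $m$ with its matrix $\Pi_j$. Moving toward the root, label each node with the mean $\#_{1/2}$ of its children's labels. Call the root label $\Gamma_j$.

At each node of depth $m$, the labels are decreasing in $j$ and the $j$th label has form $j$. By Lemma A.2, that label lies between $\epsilon I$ and the matrix $\Pi_j$ of the original system. Geometric means preserve all these properties. Finally, (14) gives

$$
-\tfrac12\ln\det\Gamma_j=\mathcal I_j-\langle\Delta_j\rangle_m\in[\mathcal I_j-2\kappa,\ \mathcal I_j].
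$$

A subsequential limit as $\kappa\to0$ is ordered and satisfies (10).

*General systems.* Replace $G$ by $G^\epsilon=\sqrt{1-\epsilon}\,G+\sqrt\epsilon\,Z$, with $Z$ standard Gaussian and independent of everything else. Keep the $V_j$. This is an $\epsilon$-smooth system with mean conditional covariances $(1-\epsilon)\Pi_j+\epsilon I$.

Data processing gives $I(G^\epsilon;V_j)\le\mathcal I_j$. Lower semicontinuity of mutual information under weak convergence then gives $I(G^\epsilon;V_j)\to\mathcal I_j$ as $\epsilon\to0$. The matrices from the smooth case lie between $0$ and $I$, so we can take a subsequential limit. The limit is ordered and satisfies (10). It is positive definite because $\det\Gamma_j=e^{-2\mathcal I_j}>0$. ∎

## Appendix B. Information RDP Region

### B.1. Proof of Theorem 1 (Outer Bound)

Let $U^T$ and $\hat X^T$ satisfy Definition 2. Write $N_j=B_jG_j$, where $B_j$ has full column rank and $G_j$ is standard Gaussian of dimension $\operatorname{rank}\Lambda_j$. The blocks $G_j$ are independent, and $G^j$ and $X^j$ are linear functions of each other.

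The chains in (3) give $P_{U^j|X^T}=\prod_{i\le j}P_{U_i|X^iU^{i-1}}$, which depends only on $X^j$. Hence $G=(G_1,\dots,G_T)$ and $V_j=U^j$ form a system. They also give

$$
I(G;U^j)=I(G;U^{j-1})+I(X^j;U_j|U^{j-1})\le I(G;U^{j-1})+R_j.
$$

Proposition A.1 therefore applies, and its matrices satisfy

$$
\det\Gamma_{j-1}/\det\Gamma_j\le2^{2R_j}. \tag{15}
$$

*Rate constraints.* Write $S_j=L_jG$. The matrix $L_j$ has full row rank, so $Q_j:=L_j\Gamma_jL_j^\top$ is positive definite. We have $L_jG=A_jL_{j-1}G+B_jG_j$, and the first term involves only $G^{j-1}$. Since $\Gamma_{j-1}$ has form $j-1$,

$$
L_j\Gamma_{j-1}L_j^\top=A_jQ_{j-1}A_j^\top+\Lambda_j=\bar Q_j.
$$

Thus $\Gamma_j\preceq\Gamma_{j-1}$ implies $Q_j\preceq\bar Q_j$.

Append rows to $L_j$ to obtain an invertible matrix $L$. For $\Gamma\succ0$, the determinant of $L\Gamma L^\top$ equals $\det(L_j\Gamma L_j^\top)$ times the determinant of a Schur complement. This Schur complement is monotone in $\Gamma$. Hence

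$$
\det\bar Q_j/\det Q_j\le\det\Gamma_{j-1}/\det\Gamma_j,
$$

and (15) gives (5a).

*Distortion and perception constraints.* Let $\Sigma_j$ be the second-moment matrix of $(S_j,\hat X^j)$, which is finite by (1). These matrices are consistent, because $N_j$ has mean zero and is independent of $(S_{j-1},\hat X^{j-1})$. Condition (5c) follows from (1) and (4).

The error $S_j-\mathbb E[S_j|U^j]$ is orthogonal to all square-integrable functions of $U^j$. So $\Sigma_j-(L_j\Pi_jL_j^\top\oplus0)$ is the second-moment matrix of $(\mathbb E[S_j|U^j],\hat X^j)$ and is positive semidefinite. Since $\Gamma_j\preceq\Pi_j$, condition (5b) follows. ∎

### B.2. Proof of Theorem 1 (Inner Bound)

Suppose that consistent $\Sigma_j$ and $Q_j\succ0$ satisfy (5). Choose a square matrix $H_j$ with $H_j^\top H_j=Q_j^{-1}-\bar Q_j^{-1}$. Let $Z_j\in\mathbb R^{n_j}$ and $Z_j'\in\mathbb R^d$ be standard Gaussian vectors, independent of each other, across $j$, and of the source. Define

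$$
\Xi_j=S_j-A_j\tilde S_{j-1},\qquad Y_j=H_j\Xi_j+Z_j,\qquad \tilde S_j=\mathbb E[S_j|Y^j],\qquad U_j=(Y_j,Z_j'). \tag{16}
$$

*Rate constraints.* Suppose that $S_{j-1}-\tilde S_{j-1}\sim\mathcal N(0,Q_{j-1})$ is independent of $U^{j-1}$. Then $\Xi_j\sim\mathcal N(0,\bar Q_j)$ is independent of $U^{j-1}$. By Gaussian conditioning, $S_j-\tilde S_j$ is independent of $U^j$ and has covariance $(\bar Q_j^{-1}+H_j^\top H_j)^{-1}=Q_j$. These statements hold for all $j$ by induction.

The chain $U_j\to(S_j,U^{j-1})\to X^T$ holds by construction, and

$$
I(X^j;U_j|U^{j-1})=I(\Xi_j;Y_j)=\tfrac12\log(\det\bar Q_j/\det Q_j)\le R_j.
$$

*Reconstructions.* Suppose that $\hat X^{j-1}$ is linear in $U^{j-1}$ and that $(S_{j-1},\hat X^{j-1})$ has covariance $\Sigma_{j-1}$. Then $(S_j,\hat X^{j-1})$ has covariance $\bar\Sigma_j$. Removing the independent error $S_j-\tilde S_j$ shows that $(\tilde S_j,\hat X^{j-1})$ has covariance $\bar\Sigma_j-(Q_j\oplus0)$.

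By consistency, this is the leading principal block of $\Sigma_j-(Q_j\oplus0)$, which is positive semidefinite by (5b). Under the centered Gaussian law with the latter covariance, the last $d$ coordinates are a linear function of the others plus independent Gaussian noise. This also holds for singular covariances.

Define $\hat X_j$ by applying that linear function to $(\tilde S_j,\hat X^{j-1})$ and generating the noise linearly from $Z_j'$. Then $(\tilde S_j,\hat X^j)$ has covariance $\Sigma_j-(Q_j\oplus0)$. Adding back the independent error gives $(S_j,\hat X^j)\sim\mathcal N(0,\Sigma_j)$, which completes the induction. Now (4) and (5c) give (1). ∎

### B.3. Proof of Proposition 2

Condition (5a) implies (6) with $\Theta_j=\bar Q_j$. Conversely, assume (6), and choose $H_j$ with $H_j^\top H_j=Q_j^{-1}-\Theta_j^{-1}$. Define

$$
\bar Q_j'=A_jQ_{j-1}'A_j^\top+\Lambda_j,\qquad Q_j'=\big((\bar Q_j')^{-1}+H_j^\top H_j\big)^{-1}.
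$$

The matrix $\bar Q_j'$ is positive definite, since it has the same kernel as $\operatorname{cov}(S_j)$. Induction gives $\bar Q_j'\preceq\Theta_j$ and $Q_j'\preceq Q_j$. Also, $Q_j'\preceq\bar Q_j'$ and

$$
\frac{\det\bar Q_j'}{\det Q_j'}=\det(I+H_j\bar Q_j'H_j^\top)\le\det(I+H_j\Theta_jH_j^\top)=\frac{\det\Theta_j}{\det Q_j}.
$$

Hence the $Q_j'$ satisfy (5) with the same $\Sigma_j$.

Now take two feasible points, marked by superscripts 0 and 1. Interpolate $\Sigma_j$ linearly, and interpolate $Q_j$ and $\Theta_j$ by $\#_t$. We use three further properties of $\#_t$, extended as usual to semidefinite matrices (Ando, 1979; Kubo & Ando, 1980):

- $Q^0\#_tQ^1\preceq(1-t)Q^0+tQ^1$;
- $A(Q^0\#_tQ^1)A^\top\preceq(AQ^0A^\top)\#_t(AQ^1A^\top)$;
- $(Q^0\#_tQ^1)+\Lambda\preceq(Q^0+\Lambda)\#_t(Q^1+\Lambda)$ for $\Lambda\succeq0$.

The first property preserves (5b). Monotonicity preserves $\Theta_j\succeq Q_j$. Together with the other two properties, it also gives

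$$
\Theta_j^0\#_t\Theta_j^1\succeq\bar Q_j^0\#_t\bar Q_j^1\succeq A_j(Q_{j-1}^0\#_tQ_{j-1}^1)A_j^\top+\Lambda_j.
$$

Along this continuous path, consistency is preserved and $\delta_j$ and $\Phi_j$ are convex in $t$. By (14), each $\log(\det\Theta_j/\det Q_j)$ is affine in $t$. Thus the region is convex. Moreover, the objective decreases strictly along the path from any point to a better one, so every local minimum is global. ∎

## Appendix C. Operational RDP Region

In this appendix, we prove the three assertions of Theorem 3.

*Outer bound.* Given a code, set $U_1=(M_1,K)$ and $U_j=M_j$ for $j\ge2$. The chains in (3) hold by causality. Since the code is prefix-free and $K$ is independent of the source,

$$
\mathbb E[\ell(M_j)]\ge H(M_j|M^{j-1},K)\ge I(X^j;U_j|U^{j-1}).
$$

*Inner bound.* Include all the $Z_j'$ of (16) in $K$. It suffices to simulate each channel $\Xi_j\to Y_j$ exactly, with fresh common randomness. The joint law of $(X^T,\hat X^T)$ is then the one in Appendix B.2. We drop the index $j$, and put $m=\min\{n,R\}$ and $\imath=\ln(dP_{Y|\Xi}/dP_Y)$.

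We use the Poisson functional representation (Li & El Gamal, 2018) and the generalized Poisson matching lemma (Li & Anantharam, 2021), in the following form. Let $t_1<t_2<\cdots$ be a unit-rate Poisson process with i.i.d. marks $\bar Y_k\sim P_Y$, independent of $\Xi$. Let $J$ minimize $t_ke^{-\imath(\Xi;\bar Y_k)}$. Then $Y=\bar Y_J$ has conditional law $P_{Y|\Xi}$, and

$$
\mathbb E[J|\Xi,Y]\le e^\zeta,\qquad\text{where }\zeta:=\ln\big(1+e^{\imath(\Xi;Y)}\big). \tag{17}
$$

The encoder sends $J$. To design the code, we bound the mean and variance of $\zeta$. Since $\mathbb Ee^{-\imath}=1$, Jensen's inequality gives

$$
b:=\mathbb E\zeta=\mathbb E\imath+\mathbb E\ln(1+e^{-\imath})\le(R+1)\ln2.
$$

Let $\varrho_1,\dots,\varrho_n$ be the canonical correlations of $(\Xi,Y)$. In canonical coordinates, $\imath-\mathbb E\imath=\frac12\sum_k\varrho_k(u_k^2-v_k^2)$. Here $u_k$ and $v_k$ are the normalized sum and difference of the $k$th canonical pair, and they are independent standard normals. Since $\zeta$ is a 1-Lipschitz function of $\imath$, and $\varrho^2\le-\ln(1-\varrho^2)$,

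$$
\operatorname{var}\zeta\le\operatorname{var}\imath=\sum_k\varrho_k^2\le\min\{n,\,2R\ln2\}\le2m\ln2.
$$

Set $\alpha=(1+m)^{-1/2}\le1$, and consider the probability density

$$
f(x)=\frac{\alpha}{4x\cosh^2(\alpha(\ln x-b)/2)},\qquad x>0.
$$

Up to an additive constant, $-\ln f(x)$ equals $(1-\alpha)\ln x+2\ln(1+e^{-\alpha b}x^\alpha)$. It is therefore increasing and concave. In particular, $\sum_{k\ge1}f(k)\le\int_0^\infty f=1$, so there is a prefix-free code with lengths $\lceil-\log f(k)\rceil$.

Conditional Jensen, (17) and $2\ln\cosh z\le z^2$ give

$$
\mathbb E[-\ln f(J)]\le\mathbb E[-\ln f(e^\zeta)]\le b+\ln\frac4\alpha+\frac{\alpha^2}4\operatorname{var}\zeta\le(R+3.5)\ln2+\tfrac12\ln(1+m).
$$

Converting to bits and adding one bit for rounding proves (7).

*Sharpness.* Put $\theta=2^{-2R/d}\le\frac12$ and $P=D=d\theta$. Here the distortion constraint implies the perception constraint, so $(R,D,P)\in\mathcal{RDP}$.

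For $y\in\mathbb R^d$, let $\imath_y$ be the natural logarithm of the density ratio of $\mathcal N(y,\theta I)$ to $\mathcal N(0,I)$. Any code with distortion at most $D$ satisfies

$$
\mathbb E\,\imath_{\hat X}(X)=\frac d2\ln\frac1\theta-\frac{\mathbb E\|X-\hat X\|^2}{2\theta}+\frac d2\ge R\ln2. \tag{18}
$$

Under $\mathcal N(y,\theta I)$, the variable $\imath_y$ is a constant minus $\frac{1-\theta}2$ times a noncentral $\chi^2_d$ variable. The latter is a mixture of central $\chi^2_k$ variables with $k\ge d$. By Stirling's lower bound, their densities are at most $1/(2\sqrt{\pi(k-2)})$. So $\imath_y$ has density at most $\beta:=2/\sqrt{\pi(d-2)}$ under $\mathcal N(y,\theta I)$. A change of measure gives $\Pr[\imath_y(X)>t]\le\beta e^{-t}$ for all real $t$.

Condition on $K$ and on a message of conditional probability $p$. This fixes $\hat X=y$. The conditional tail of $\imath_y(X)$ is at most $\beta e^{-t}/p$, so its conditional mean is at most $\ln(e\beta/p)$. Averaging and using (18), we obtain

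$$
\mathbb E[\ell(M)]\ge H(M|K)\ge R-\log(e\beta)\ge R+\tfrac12\log(d-2)-2.\qquad∎
$$

## Appendix D. Zero-Perception Loss

Consider any jointly Gaussian causal reconstruction that satisfies 0-PLF-SA. Put

$$
p_j=\operatorname{var}(X_j|\hat X^j),\qquad v_j=\operatorname{var}(X_j|\hat X^{j-1})=a_j^2p_{j-1}+\lambda_j.
$$

Given $\hat X^{j-1}$, the variables $X_j$ and $\hat X_j$ have the same mean and the same variance $v_j$. If $r_j$ is their conditional correlation coefficient, then

$$
\mathbb E(X_j-\hat X_j)^2=2v_j(1-r_j),\qquad p_j=v_j(1-r_j^2). \tag{19}
$$

*Proof of Theorem 5.* Suppose that $(\mathsf R,\mathsf D,\mathsf 0)\in\mathcal{RDP}$, and take the Gaussian solution from Theorem 1. By Schur complements, (5b) says that $p_j\ge Q_j$. Hence $p_j\ge q_j>0$.

If $D_j<2v_j$, then (19) forces $r_j\ge1-D_j/(2v_j)>0$, and so $p_j\le F(v_j,D_j)$. If $D_j\ge2v_j$, the same bound holds because $p_j\le v_j$. The function $F$ is nondecreasing in $v$. Induction therefore gives $v_j\le v_j^*$ and $q_j\le p_j\le p_j^*$.

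Conversely, suppose that $q_j\le p_j^*$ for all $j$. Set $r_j=\max\{1-D_j/(2v_j^*),0\}$, so that $p_j^*=v_j^*(1-r_j^2)$. With independent standard normals $Z_j$, define

$$
m_j=\mathbb E[X_j|\hat X^{j-1}],\qquad \hat X_j=m_j+r_j(X_j-m_j)+\sqrt{p_j^*}\,Z_j.
$$

By induction, this process satisfies 0-PLF-SA and has $v_j=v_j^*$ and $p_j=p_j^*$. By (19), its distortions are at most $D_j$. Its second-moment matrices are consistent, and $p_j^*\ge q_j$ means that $\Sigma_j\succeq q_j\oplus0$. Corollary 4 completes the proof. ∎

*Proof of Corollary 6.* For jointly Gaussian $U_j=\hat X_j$, we have

$$
R_j\ge I(X_j;\hat X_j|\hat X^{j-1})=-\tfrac12\log(1-r_j^2),
$$

so $|r_j|\le\nu_j$. Since $v_1=1$ and $v_2=1-\rho^2r_1^2$, equation (19) gives (8).

For the tuple (9), direct substitution gives

$$
p_1^*=1-r^2\ge q_1,\qquad v_2^*=1-\rho^2r^2,\qquad p_2^*=q_2.
$$

For $j\ge3$, we have $v_j^*\le1$, and induction gives $p_j^*=v_j^*\ge q_j$. The tuple is in $\mathcal{RDP}$ by Theorem 5.

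Finally, the value of $D_2$ in (9) is strictly increasing in $r\in[0,\nu_1]$. At $r=\nu_1$, it equals the bound in (8). It is therefore strictly below that bound for every $r<\nu_1$. ∎
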